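# Adaptive Belief Discretization by Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner for a Partially Observable Markov Decision Process (POMDP) can keep its lookahead tree small by rounding beliefs to a finite set. Grover and Dimitrakakis (2021) bound the planning error when the rounding tolerance grows geometrically with depth. The standard proof of such a bound establishes Lipschitz continuity of the value function and then propagates errors through the Bellman equation. We give a proof that needs neither step. A rounded tree is the *exact* belief tree of an environment that occasionally redraws its hidden state, and the theorem is a union bound on the time of the first redraw. We obtain the original parameters and memory bound. As in the original proof, a discretization means a cover of the belief space. We show that the statement is false if the tolerance is read as the mesh of a coordinate grid.

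## 1 Introduction

An agent that cannot see the state of its environment acts on a belief, the conditional distribution of the state given its history. An online planner expands the beliefs that may follow the current one and evaluates them by backward induction. Their number can grow exponentially with depth, so it is natural to replace each by a nearby representative.

Discounting makes deep replacements less harmful than shallow ones. The *planning error theorem* of Grover and Dimitrakakis (2021, Theorem 1) quantifies this: the tolerance may grow by a factor $1/\gamma$ per level, where $\gamma$ is the discount. We prove it by moving the approximation out of the agent's inference and into the environment.

### 1.1 Related work

The simplest earlier proof we know is the one that Grover and Dimitrakakis adapt from Hsu et al. (2007). It shows that the optimal value is Lipschitz in the belief. It then subtracts the rounded Bellman backup from the exact one, splits the difference into a rounding error and an inherited error, and solves the resulting recursion. Recent analyses of belief grids still follow this pattern (Asadi et al., 2025; Jeong et al., 2026; Dobson et al., 2026). McAllester and Singh (1999) take a longer route, which tracks the drift between the exact and approximate filters under each policy.

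Modified environments have been used before. Zhang and Liu (1997) and Yu and Bertsekas (2004) reveal extra information to the agent, and Bork et al. (2022) clip probability mass from a belief. These constructions give one-sided bounds for particular approximation schemes. Ours changes the hidden state and gives a two-sided bound for any rounding rule. Chatterjee et al. (2026) use a coupling to compare a hidden game with a finite abstraction under a Doeblin condition.

Our tools are classical. The redraw is the maximal coupling of two distributions (Levin and Peres, 2017, Proposition 4.7). Running two models together until they disagree is a familiar way to prove simulation lemmas of the kind introduced by Kearns and Singh (2002). The step we have not seen elsewhere is to use the redraw to make an arbitrarily rounded belief tree exact.

**Contributions:**

1. We prove the planning error theorem with no auxiliary lemma, and without considering the optimal value at any belief other than the root.
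2. The same argument bounds the loss of the policy that the planner computes.
3. We show that the theorem needs covers and fails for coordinate grids of the stated mesh. Suitable covers fit within the original memory bound.

**Organization.** Section 2 fixes notation. Section 3 outlines the idea, states the results and proves them. Section 4 discusses the planner and its grid, and is not needed for the main proof.

## 2 Setting

### 2.1 Model Definition

**Definition 1 (POMDP).** A POMDP has finite sets $S,A,O$ of states, actions and observations, and a discount $\gamma\in(0,1)$. Action $a_t$ in state $s_t$ yields a reward $r_{t+1}\in[0,\mathcal R_{\max}]$ with mean $r(s_t,a_t)$, a new state $s_{t+1}\sim T(\cdot\mid s_t,a_t)$, and an observation $o_{t+1}\sim Z(\cdot\mid s_{t+1})$.

A belief is an element of the probability simplex $\Delta$ over $S$. A policy $\pi$ maps action–observation histories to actions. For $s_0\sim b_0$, put

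$$
G=\sum_{t\ge0}\gamma^t r_{t+1},\qquad V^*(b_0)=\sup_\pi \mathbb E_\pi G,\qquad V_{\max}=\frac{\mathcal R_{\max}}{1-\gamma}.
$$

The rewards after the first $t$ steps contribute between $0$ and $\gamma^tV_{\max}$ to $G$. In particular, $V^*$ is also the limit of the optimal finite-horizon values.

### 2.2 Equations

If the state has law $b$, action $a$ has expected reward $r(b,a)=\sum_s b(s)r(s,a)$. The observation probability and the posterior $b^{ao}\in\Delta$ are determined by Bayes' rule:

$$
\mathbb P(o\mid b,a)\,b^{ao}(s')=Z(o\mid s')\sum_s T(s'\mid s,a)\,b(s). \tag{1}
$$

A *belief tree* of height $h$ has histories as nodes, each labelled by a belief. The root has depth $0$ and label $b_0$. A node $y$ of depth less than $h$ with label $b$ has a child $yao$ whenever $\mathbb P(o\mid b,a)>0$. The leaves receive arbitrary values in $[0,V_{\max}]$, for instance zero. The other nodes are evaluated by

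$$
\hat V(y)=\max_a\Big[r(b,a)+\gamma\sum_o\mathbb P(o\mid b,a)\,\hat V(yao)\Big]. \tag{2}
$$

We write $\hat V(b_0)$ for the value at the root.

Equation (2) is ordinary backward induction on a finite decision tree. Suppose its rewards and probabilities are the true conditional ones, given the history, in some environment. Then it returns the best expected return there, with the leaf value as a final payment, because actions in different subtrees can be chosen independently.

### 2.3 Cover sets

We measure the distance between beliefs in total variation:

$$
\operatorname{TV}(p,c)=\tfrac12\|p-c\|_1=\sum_s\big(p(s)-c(s)\big)^+=\sum_s\big(c(s)-p(s)\big)^+ .
$$

An *$\epsilon$-discretization* is a finite set $C\subset\Delta$ such that every belief is within total variation $\epsilon$ of a point of $C$.

Every $\ell_1$-cover of radius $\epsilon$ by beliefs qualifies, with a factor of two to spare. An improper $\ell_1$-cover, whose centres may lie outside $\Delta$, also yields one: pick a belief from each ball that meets $\Delta$.

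## 3 Analysis

Replacing a posterior $p$ by a representative $c$ is an error only because the state still has law $p$. The environment could give the state law $c$ by secretly redrawing it with probability $\operatorname{TV}(p,c)$. In that environment the planner is exact, and until the first redraw that environment is the true one.

### 3.1 Main Result

**Definition 2.** Let $C_d$ be an $\epsilon_d$-discretization for each $d$. A belief tree is *$(\epsilon_d)$-discretized* if, for every node $y$ with depth $d$ and label $b$, each child $yao$ is labelled by a point of $C_d$ within total variation $\epsilon_d$ of $b^{ao}$.

Such a tree always exists, since one can round to the nearest point of $C_d$.

**Theorem 1 (Planning error).** *Let $b_0\in\Delta$ and $0<\epsilon_v<2V_{\max}$. Set*

$$
h_0=\log_\gamma\frac{(1-\gamma)\epsilon_v}{2\mathcal R_{\max}},\qquad
\epsilon_{b_0}=\frac{(1-\gamma)\epsilon_v}{2\gamma\mathcal R_{\max}h_0},\qquad
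\epsilon_d=\frac{\epsilon_{b_0}}{\gamma^d}.
$$

*Every $(\epsilon_d)$-discretized tree of height $h=\lceil h_0\rceil$ rooted at $b_0$ satisfies*

$$
|\hat V(b_0)-V^*(b_0)|\le\epsilon_v .
$$

These are the parameters of Grover and Dimitrakakis, with the height rounded up to an integer. The condition $\epsilon_v<2V_{\max}$ only says that $h_0>0$. For larger targets the estimate $0$ suffices.

Their memory bound also holds for these discretizations. It plays no part in the proof of the theorem.

**Lemma 1 (Memory).** *For every $\epsilon>0$ there is an $\epsilon$-discretization with at most $(1+1/\epsilon)^{|S|-1}$ points. With these sets and zero leaf values, a tree as in Theorem 1 can be stored using at most*

$$
\left\lceil\frac{2}{\epsilon_{b_0}(1-\gamma)}\right\rceil^{|S|}
$$

*beliefs.*

### 3.2 Proofs

We index tolerances as the original proof does, so the children of the root have tolerance $\epsilon_{b_0}$. The original algorithm shifts the index by one. The existence statement under that convention follows as well, since every $\epsilon_d$-discretization is an $\epsilon_{d+1}$-discretization.

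**Proof of Theorem 1.**

*Make the tree exact.* Consider an environment that runs the POMDP for $h$ steps and then pays the leaf value, but makes one hidden move after each observation. Suppose the history has reached a node where the tree replaces the posterior $p$ by $c$. The environment keeps the current state $s$ with probability $\min\{1,c(s)/p(s)\}$. Otherwise it redraws the state with probabilities proportional to $(c-p)^+$. If $s\sim p$, a redraw has probability $\operatorname{TV}(p,c)$, and the resulting state has law

$$
\min(p,c)+(c-p)^+=c .
$$

So, from the root down, every label is the exact law of the state given the history: (1) turns the parent's label into $p$, and the hidden move turns $p$ into $c$. Hence (2) computes $\hat V(b_0)=\max_\pi\mathbb E_\pi\hat G$, where $\hat G$ is the discounted return in this environment.

*Wait for the first redraw.* Run any policy $\pi$ in both environments with the same random numbers, using separate ones for the hidden moves. Let $\tau$ be the number of steps completed when the first redraw occurs, or $h$ if there is none. The first $\tau$ rewards coincide, and the rest of each return lies in $[0,\gamma^\tau V_{\max}]$. For $d\le h-2$, the event $\tau=d+1$ requires a redraw after step $d+1$, which has probability at most $\epsilon_d$. Therefore

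$$
\big|\mathbb E_\pi G-\mathbb E_\pi\hat G\big|
\le V_{\max}\,\mathbb E_\pi\gamma^\tau
\le V_{\max}\Big(\gamma^h+\sum_{d=0}^{h-2}\gamma^{d+1}\epsilon_d\Big)
\le V_{\max}\big(\gamma^{h_0}+h_0\gamma\epsilon_{b_0}\big)
=\frac{\epsilon_v}2+\frac{\epsilon_v}2, \tag{3}
$$

where we used $h-1\le h_0\le h$. Taking suprema over $\pi$ proves the theorem. $\square$

**Proof of Lemma 1.** We use the usual volume argument, with simplices in place of balls. Let $n=|S|$. The first claim is trivial for $n=1$, so suppose for that claim that $n\ge2$.

Let $C\subset\Delta$ have pairwise total variation distances greater than $\epsilon$. The sets $c+\epsilon\Delta$ for $c\in C$ lie in $(1+\epsilon)\Delta$. They are disjoint, since $c+\epsilon u=c'+\epsilon u'$ would give $\operatorname{TV}(c,c')=\epsilon\operatorname{TV}(u,u')\le\epsilon$. Comparing $(n-1)$-dimensional volumes gives $|C|\le(1+1/\epsilon)^{n-1}$. A maximal such $C$ is an $\epsilon$-discretization.

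Fix a rounding rule at each depth. Nodes with the same depth and label then share a subtree, and leaves need no storage. We thus store at most $1+\sum_{d=0}^{h-2}|C_d|$ beliefs, which settles the case $h=1$. If $h\ge2$, then $\epsilon_d=\gamma^{h_0-1-d}/h_0<1$ for $d\le h-2$. Hence $1+|C_d|\le(2/\epsilon_d)^n$, and

$$
1+\sum_{d=0}^{h-2}|C_d|
\le\Big(\sum_{d=0}^{h-2}\frac{2}{\epsilon_d}\Big)^n
\le\Big(\frac{2}{\epsilon_{b_0}(1-\gamma)}\Big)^n. \qquad\square
$$

## 4 Finite Memory Planner

The Finite Memory Planner of Grover and Dimitrakakis builds a rounded tree and evaluates it by backward induction. We comment on both stages.

**Building the tree.** Their implementation of a discretization is the grid $A(\mu)=\{0,\mu,2\mu,\dots,1\}^{S}$, up to normalization. Their proof treats $A(\epsilon)$ as an $\ell_1$-cover of radius $\epsilon$. However, coordinatewise rounding only guarantees $\|x-p\|_1\le|S|\mu/2$ for the grid point $x$ nearest to $p$.

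A finer mesh repairs this. Let $\epsilon<1$ and $\mu\le2\epsilon/|S|$, with $1/\mu$ an integer. Then $x\ne0$, and normalizing $x$ moves it by $|1-\|x\|_1|\le\epsilon$ in $\ell_1$. The normalized grid is therefore an $\epsilon$-discretization, and Theorem 1 applies to it.

No mesh independent of $|S|$ works, whatever rounding rule is used.

**Proposition 1.** *Let $\mathcal R_{\max}=1$, $0<\epsilon_v<\gamma/10$ and $0<\mu\le1$. There are a POMDP and a belief $b_0$ with the following property. If a belief tree has height $h\ge h_0$, and its depth-one labels are normalizations of nonzero vectors with entries in $\{0\}\cup[\mu,1]$, then $\hat V(b_0)-V^*(b_0)>\epsilon_v$.*

**Proof.** Take $S=\{0,\dots,m\}$ with $m\ge8/\mu$. The state never changes and there is a single observation. Let $b_0(0)=1/2$ and $b_0(s)=1/(2m)$ for $s\geq1$. The actions are the subsets $U\subseteq S$, with rewards

$$
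r(s,U)=\tfrac12\big(1+\mathbf 1[s\in U]-b_0(U)\big)\in[0,1].
$$

Every action has expected reward $1/2$ under $b_0$, so $V^*(b_0)=V_{\max}/2$.

Each depth-one label $c=x/\|x\|_1$ admits a set $U$ with $c(U)-b_0(U)\ge1/4$. If $c(0)\le1/4$, take $U=\{1,\dots,m\}$. Otherwise $\|x\|_1<4$, so the support $U$ of $c$ has fewer than $4/\mu\le m/2$ elements. In that case $c(U)=1$ and $b_0(U)\le3/4$.

Thus (2) can collect at least $1/2+1/8$ at depth one. At every other internal node it can collect $1/2$ with $U=\emptyset$. Since $h\ge h_0>1$,

$$
\hat V(b_0)-V^*(b_0)\ge\frac\gamma8-\frac{\gamma^hV_{\max}}2\ge\frac\gamma8-\frac{\epsilon_v}4>\epsilon_v. \qquad\square
$$

The cover property used in the original proof must therefore be part of the statement. It costs no memory: the discretization in Lemma 1 has fewer points than the $(1+1/\epsilon)^{|S|}$ of $A(\epsilon)$.

**Acting on the value.** In the setting of Theorem 1, let $\hat\pi$ follow the maximizing actions of (2), and act arbitrarily once its history leaves the tree. Inequality (3) holds for every policy, so

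$$
\mathbb E_{\hat\pi}G\ge\hat V(b_0)-\epsilon_v\ge V^*(b_0)-2\epsilon_v .
$$

The computed policy is thus $2\epsilon_v$-optimal in the true POMDP. The Lipschitz approach reaches such a guarantee by a further backward induction, as in Dobson et al. (2026, Appendix A.8).

## 5 Conclusion

Rounding a belief by $\epsilon$ in total variation amounts to redrawing the hidden state with probability $\epsilon$. This reduces the planning error theorem to one identity between distributions and one union bound. It also explains the adaptive schedule. A redraw after step $d+1$ costs at most $\gamma^{d+1}V_{\max}$, so tolerances proportional to $\gamma^{-d}$ give every level the same share of the error budget.
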